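# Guaranteed satisficing and optimal finite regret: The cost of knowing only an aspiration level

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning agent need not explore forever if it knows what level of reward is good enough. Tamatsukuri and Takahashi derived a finite regret bound for their risk-sensitive satisficing ($RS$) value function when the aspiration level separates the best of $K$ actions from the others. In this paper, we determine how small this finite regret can be. We introduce a modification of $RS$ whose regret is at most a universal constant times

$$\Phi=\sum_{i\ge2}\frac1{\Delta_i}\log\Bigl(e+\frac{\Delta_iT}{W}\Bigr).$$

Here, the $\Delta_i$ are the gaps, $W=\sum_{i\ge2}1/\Delta_i$, and $T$ is an explicit effective horizon. We then prove a matching lower bound. A policy that guarantees regret $O(\Phi)$ has regret $\Omega(\Phi)$, averaged over the labels of the actions, on every such Bernoulli problem with means in $[1/4,3/4]$. The same modification attains the optimal leading constant as the best mean approaches the aspiration level. On a simple family of problems, the original bound has order $K^2$, later bounds have order $K\log K$, and ours has order $K$.

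## Introduction

Reinforcement learning agents pay for information by trying actions that may be poor. In the $K$-armed bandit problems, an agent that must do well without prior knowledge pays a regret that grows logarithmically with time [1]. *Satisficing*, in the sense of Simon [2], offers a way out: the agent has an aspiration level and stops searching once an action exceeds it.

If the level lies between the best and second-best mean rewards, the regret can stay finite. This observation goes back to Lai and Robbins [3]. Tamatsukuri and Takahashi [4] obtained an explicit bound for the value function $RS$, using a normal approximation that they note is not rigorous. Rigorous finite bounds are known for several other policies [5–9]. Bubeck, Perchet and Rigollet [5] identified the exact dependence of finite regret on the parameters as a main question left open by the early work. To our knowledge, it has remained open for an agent that knows only a separating level.

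In this paper, we answer this question with one policy, $RS^*$, and four propositions. First, we bound the expected length of its search. Second, we prove the regret bound $\Phi$. Third, we show that $\Phi$ cannot be improved by more than a constant factor, for any number of actions and any configuration of gaps. Fourth, we find the exact leading constant when the aspiration level is close to the best mean. We then compare these results with earlier bounds and show that the unmodified $RS$ cannot attain them.

## Methods

### $K$-armed Bandit Problems

There are $K\ge2$ actions. Action $a_i$ gives i.i.d. rewards in $[0,1]$ with mean $p_i$, independently of the other actions. This includes the Bernoulli rewards of [4]. For the analysis, we label the actions so that $p_1>p_2\ge\dots\ge p_K$, and we put $\Delta_i=p_1-p_i$. If $n_i(n)$ counts the choices of $a_i$ in the first $n$ steps, then

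$$\mathrm{regret}(n)=\sum_{i\ge2}\Delta_i\,\mathbb E\,n_i(n).$$

Its limit is written $\mathrm{regret}(\infty)$. The agent knows only $K$ and an aspiration level $R\in(0,1)$.

We regard each reward sequence as drawn in advance. The average of the first $m$ rewards of $a_i$ is $\bar E_i(m)$, and its current mean reward is $E_i=\bar E_i(n_i)$. We write $\mathrm{kl}(x,y)$ for the Kullback–Leibler divergence between Bernoulli distributions, and $x_+=\max(x,0)$. The notation $X\lesssim Y$ means $X\le CY$ for a universal constant $C$, and $X\asymp Y$ means that this holds in both directions.

### Models of Satisficing

#### Risk-sensitive Satisficing ($RS$)

The model analyzed in [4] always chooses an action that maximizes

$$RS_i=n_i(E_i-R).$$

#### Satisficing with a Crowd-adjusted Search ($RS^*$)

Our policy follows $RS_i$ when this value is convincingly positive, and searches otherwise. Let $u_i\le n_i$ count the *search steps* in which $a_i$ was chosen, and let $\tau=\sum_i u_i$. The first $K$ steps choose each action once and count as search steps. Each later step is as follows, with all quantities evaluated before the choice and ties broken by a fixed rule.

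1. **Satisfied step.** If some actions have $RS_i\ge4\sqrt{n_i}$, choose the one among them with the largest $RS_i$.

2. **Search step.** Otherwise, compute
$$B=\min\{R,\max_jE_j\},\qquad y_i=(B-E_i)_+,\qquad z_i=u_i\,\mathrm{kl}(B-y_i,B),$$
$$r_i=\#\{j:\ u_j\ge u_i,\ y_j\le8y_i\}.$$
Call $a_i$ a *candidate* if
$$r_i\,u_i\,f(z_i)\le\tau,\qquad\text{where } f(z)=\frac{e^z}{(1+z/4)^4}.\tag{1}$$
Choose a candidate with the smallest $u_i$.

The function $f$ is increasing on $[0,\infty)$, and $f(0)=1$. Since $r_iu_i\le\tau$, every action with $y_i=0$ is a candidate. In particular, a candidate always exists.

The number $z_i$ measures the evidence that $a_i$ falls short of the working level $B$. The number $r_i$ counts the actions that have been searched at least as often and do not look much worse. An action in a large crowd is therefore set aside on less evidence.

Several ingredients come from earlier work. Switching between a threshold test and an optimizing rule appears in [7, 8]. Without $r_i$, rule (1) resembles the DMED rule of Honda and Takemura [10]. Adjusting confidence to an effective number of competing actions is an idea of Lattimore [11, 12], although our count $r_i$ differs from his.

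### Aspiration Level and Effective Horizon

Let $\varepsilon=(p_1-R)_+$ be the *margin*, and let $d_i=\max(\Delta_i,\varepsilon)$. We call $R$ *separating* if $p_2\le R<p_1$. The level $(p_1+p_2)/2$ used in the main theorem of [4] is a special case. Whenever $R\ge p_2$, we have $d_i=\Delta_i$ for all $i\ge2$.

Divide the suboptimal actions into the groups $\mathcal G_k=\{i\ge2:2^{-k-1}<d_i\le2^{-k}\}$, $k\ge0$. Sums over $k$ run over nonempty groups. Define

$$W=\sum_{i\ge2}\frac1{d_i},\qquad H_k=\sum_{i\in\mathcal G_k}\frac1{d_i^2},\qquad H=\sum_kH_k,\qquad \mathrm{Ent}=\sum_k\frac{H_k}H\log\frac H{H_k}.$$

The last quantity is the gap entropy of Chen and Li [13]. The *effective horizon* $T$ and the regret scale $\Phi$ are given by

$$T=\varepsilon^{-2}+H(1+\mathrm{Ent}),\qquad \Psi(t)=\sum_{i\ge2}\frac1{d_i}\log\Bigl(e+\frac{d_it}W\Bigr),\qquad\Phi=\Psi(T),$$

with $T=\infty$ if $\varepsilon=0$.

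We record one estimate. We have $H\le W/d_2$, $H_k\le2^{k+1}W$, and $2^k\le1/d_2$ for each nonempty group. Since $H_k\log(H/H_k)\le\sqrt{HH_k}$, summing a geometric series gives

$$H(1+\mathrm{Ent})\lesssim W/d_2.\tag{2}$$

## Results

### Analysis

We use Pinsker's inequality, the bounds $2(x-y)^2\le\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$, and two other standard facts.

The first is Hoeffding's bound [14] in its maximal form, which follows from Ville's inequality for the exponential supermartingale. For $x\le p_i$,

$$P\bigl(\exists m\ge u:\ \bar E_i(m)\le x\bigr)\le e^{-u\,\mathrm{kl}(x,p_i)},\tag{3}$$

and the same bound holds for upward deviations. Let $L_i(\eta)$ be the last $m$ with $|\bar E_i(m)-p_i|>\eta$, or $0$ if there is none. Then

$$\mathbb E\,L_i(\eta)\le\sum_{u\ge1}2e^{-2u\eta^2}\le\eta^{-2}.\tag{4}$$

For $i\ge2$, we abbreviate $L_i=L_i(\Delta_i/4)$.

The second is the change-of-measure inequality [15, Lemma 1]. For any policy, Bernoulli problems $p$ and $q$, bounded stopping time $\theta$, and event $F$ determined by time $\theta$,

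$$\sum_j\mathbb E_p[n_j(\theta)]\,\mathrm{kl}(p_j,q_j)\ \ge\ \mathrm{kl}\bigl(P_p(F),P_q(F)\bigr)\ \ge\ P_p(F)\log\frac1{P_q(F)}-\log2.\tag{5}$$

#### Guarantee of Satisficing

The first proposition allows any number of satisfactory actions.

**Proposition 1 (Length of the Search).** *Suppose that $p_1>R$. Under $RS^*$,*

$$\mathbb E\,\tau(\infty)\lesssim T\qquad\text{and}\qquad\sum_{i:\,p_i\le R}\mathbb E\,n_i(\infty)\lesssim T.$$

*In particular, with probability one, only actions with $p_i>R$ are chosen from some step onward.*

We prepare three claims, which hold for every $R$. Throughout, we fix $n\ge K$ and put $t=\mathbb E\,\tau(n)\le n$.

**Claim 1.** *If $p_i\le R$, then $\mathbb E\,n_i(n)\le2\,\mathbb E\,u_i(n)$.*

*Proof.* Consider $V=(RS_i)_+^4/n_i$, which changes only when $a_i$ is chosen. Suppose that $a_i$ is chosen when $n_i=m\ge1$ and $RS_i=S$. The increment $\xi$ of $RS_i$ satisfies $|\xi|\le1$ and has nonpositive conditional mean. By Taylor's theorem,

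$$(S+\xi)_+^4\le S_+^4+4S_+^3\xi+6(S_++1)^2.$$

With $x=S_+/\sqrt m$, the conditional expected change of $V$ is therefore at most

$$\frac m{m+1}\bigl(6(x+1)^2-x^4\bigr)\le\frac m{m+1}\bigl(18+9x^2-x^4\bigr).$$

This is always at most $39$. At a satisfied step we have $x\ge4$, and it is at most $-47$. After the first choice, $V\le1$. Summing over the steps gives

$$0\le\mathbb E\,V(n)\le39\,\mathbb E\,u_i(n)-47\,\mathbb E[n_i(n)-u_i(n)],$$

which proves the claim. ∎

For $\eta>0$, we call a search step after the first $K$ steps *$\eta$-low* if $B\le p_1-\eta$.

**Claim 2.**

*(a) At every $\eta$-low step, $n_1\le64\eta^{-2}+L_1(\eta/2)$. This bound has expectation at most $68\eta^{-2}$.*

*(b) The expected number of $\eta$-low steps at which $a_1$ is not a candidate is $\lesssim\sum_{j=1}^K\max(\eta,\Delta_j)^{-2}$.*

*Proof.* (a) At a search step, $E_1\le B+4/\sqrt{n_1}$. If $B=R$, this follows from $RS_1<4\sqrt{n_1}$, and otherwise $E_1\le B$. If the step is $\eta$-low and $n_1>64\eta^{-2}$, then $E_1<p_1-\eta/2$. Hence $n_1\le L_1(\eta/2)$. Now apply (4).

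(b) Define

$$Z(u)=u\sup_{m\ge u}\mathrm{kl}\bigl(\min\{\bar E_1(m),p_1\},p_1\bigr),\qquad g(z)=\frac{e^z}{(1+z/4)^3}.$$

The ratio $Z(u)/u$ is nonincreasing, and (3) gives $P(Z(u)>z)\le e^{-z}$. Since $g$ is increasing, comparison with an exponential variable gives, for $s\ge0$,

$$\mathbb E\bigl[g(Z(u))\mathbf 1\{Z(u)\ge s\}\bigr]\le\int_s^\infty(1+z/4)^{-3}dz=2(1+s/4)^{-2}.\tag{6}$$

Put $z=Z(u)$. The interval $(u-u/(1+z),\,u]$ contains at least $u/(1+z)$ positive integers $v$. Each has $Z(v)\ge zv/u\ge(z-1)_+$. Since $0\le(\log g)'\le1$, each has $g(Z(v))\ge g(z)/e$. Therefore

$$u\,f(Z(u))\le4e\sum_{v=1}^ug(Z(v)).\tag{7}$$

Introduce the random variables

$$\Gamma(\gamma)=\sum_{v\ge1}g(Z(v))\mathbf 1\{Z(v)\ge2v\gamma^2\},\qquad\Gamma_j=\sum_{v=1}^{L_j}g(Z(v))\quad(j\ge2).$$

By (6), $\mathbb E\,\Gamma(\gamma)\le4\gamma^{-2}$. Because $L_j$ is independent of the rewards of $a_1$, we also have $\mathbb E\,\Gamma_j\le2\,\mathbb E L_j\le32\Delta_j^{-2}$. The sum in (7) is at most $\Gamma(\gamma)$ if $Z(u)\ge2u\gamma^2$, and it is at most $\Gamma_j$ if $u\le L_j$.

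Now take an $\eta$-low step at which $a_1$ is not a candidate. Then $y_1>0$, so $E_1<B\le p_1-\eta$. As $n_1\ge u_1$, we obtain

$$z_1\le Z(u_1),\qquad Z(u_1)\ge2u_1(p_1-E_1)^2\ge2u_1\eta^2.$$

Let $j$ be counted in $r_1$, and suppose that $\Delta_j>\eta$ and $u_1>L_j$. Then $n_j\ge u_j\ge u_1>L_j$, so

$$p_1-\tfrac34\Delta_j\ \ge\ E_j\ \ge\ B-8y_1\ =\ E_1-7y_1\ \ge\ p_1-8(p_1-E_1).$$

Thus $p_1-E_1\ge\Delta_j/11$, and so $Z(u_1)\ge2u_1(\Delta_j/11)^2$. Applying (7) once for each $j$ counted in $r_1$ gives

$$\tau<r_1u_1f(Z(u_1))\le4e\Bigl[\sum_{j:\Delta_j\le\eta}\Gamma(\eta)+\sum_{j:\Delta_j>\eta}\bigl(\Gamma(\Delta_j/11)+\Gamma_j\bigr)\Bigr].$$

The right side does not depend on the step. Different search steps have different positive integer values of $\tau$, so it also bounds the number of steps in question. Taking expectations proves (b). ∎

Let $\beta_k$ be the expected number of steps up to time $n$ that choose some $a_i$ with $i\in\mathcal G_k$, are $(d_i/2)$-low, and do not have $a_1$ as a candidate.

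**Claim 3.** *For every nonempty group,*

$$\sum_{i\in\mathcal G_k}\mathbb E\,u_i(n)\lesssim\beta_k+H_k\log(e+t/H_k).$$

*Proof.* Consider the search steps that choose $a_i$, where $i\in\mathcal G_k$, and that are not counted by $\beta_k$. Each of the following three kinds contributes $\lesssim d_i^{-2}$ in expectation:

- the initial step;
- the steps with $u_i\le L_i(d_i/4)$, by (4);
- the $(d_i/2)$-low steps at which $a_1$ is a candidate, because then $u_i\le u_1\le n_1$ and Claim 2(a) applies.

Call the remaining steps *regular*. At a regular step, $R\ge B>p_1-d_i/2$, so $d_i>2\varepsilon$ and $d_i=\Delta_i$. Also $n_i\ge u_i>L_i$. Hence

$$y_i\ge\Delta_i/4,\qquad z_i\ge2u_iy_i^2\ge4^{-k}u_i/32.$$

Let $N(u)$ be the number of regular steps up to time $n$ that choose an action of $\mathcal G_k$ whose search count is $u$. These steps choose different actions, so $N(u)\le m_k:=\#\mathcal G_k$.

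Suppose that the last of these steps chooses $a_i$, and let $a_j$ be any of the $N(u)$ actions. At that last step, $n_j\ge u_j\ge u>L_j$. Since $\Delta_j\le2\Delta_i$,

$$E_i-E_j\le-\tfrac34\Delta_i+\tfrac54\Delta_j\le\tfrac74\Delta_i\le7y_i.$$

Thus $y_j\le8y_i$, and therefore $r_i\ge N(u)$. By (1) and $f(z)\gtrsim e^{z/2}$,

$$N(u)\lesssim\tau(n)\,4^{-k}\exp(-4^{-k}u/64)\qquad\text{for }u\ge4^k.$$

We use this bound for $u>64\cdot4^k\log\bigl(e+\tau(n)/(m_k4^k)\bigr)$, and we use $N(u)\le m_k$ otherwise. The result is

$$\sum_uN(u)\lesssim m_k4^k\log\Bigl(e+\frac{\tau(n)}{m_k4^k}\Bigr).$$

Since $m_k4^k\le H_k\le4m_k4^k$, Jensen's inequality completes the proof. ∎

*Proof of Proposition 1.* Every search step after the first $K$ steps is $\varepsilon$-low. Claim 2 thus gives $\mathbb E\,u_1(n)\lesssim\varepsilon^{-2}$ and $\sum_k\beta_k\lesssim\varepsilon^{-2}+H$. We sum Claim 3 over the groups and use $\log(e+t/H_k)\le\log(H/H_k)+\log(e+t/H)$. This yields

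$$t\lesssim\varepsilon^{-2}+H\cdot\mathrm{Ent}+H\log(e+t/H)\lesssim T+\sqrt{Tt}.$$

Since $t$ is finite, $t\lesssim T$. Let $n\to\infty$ and apply Claim 1. ∎

#### Upper Bound on the Regret

The next proposition is the improvement of the main theorem (Proposition 2) of [4].

**Proposition 2 (Finite Regret of $RS^*$).** *If $R$ is separating, then*

$$\mathrm{regret}(\infty)\ \lesssim\ \Phi\ \lesssim\ \sum_{i\ge2}\frac1{\Delta_i}\log\frac{e\Delta_i}\varepsilon.\tag{8}$$

*More generally, for every $R\ge p_2$ and every $n$, $\ \mathrm{regret}(n)\lesssim\Psi(\min\{n,T\})$.*

*Proof.* For $n<K$, the regret is at most $\sum_i\Delta_i\le W$, which suffices. Let $n\ge K$ and $W_k=\sum_{i\in\mathcal G_k}1/\Delta_i$. Then $2^kW_k\le H_k\le2^{k+1}W_k$. By Claims 1 and 3,

$$\mathrm{regret}(n)\lesssim\sum_k2^{-k}\beta_k+\sum_kW_k\log\Bigl(e+\frac t{2^kW_k}\Bigr).\tag{9}$$

The steps counted by $\beta_k$ are $2^{-k-2}$-low. By Claim 2(b), the first sum in (9) is at most a constant times

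$$\sum_{j=1}^K\sum_k\frac{2^{-k}}{\max(2^{-k},\Delta_j)^2}\lesssim\frac1{\Delta_2}+\sum_{j\ge2}\frac1{\Delta_j}\lesssim W.$$

For the second sum, put $\alpha_k=2^{-k}t/W$ and $\pi_k=W_k/W$. From $e+\alpha/\pi\le(e+\alpha)^2+\alpha/\pi$ and $\log(1+x)\le x$, we get

$$\pi_k\log(e+\alpha_k/\pi_k)\le2\pi_k\log(e+\alpha_k)+\frac{\alpha_k}{(e+\alpha_k)^2}.$$

The last terms have a universally bounded sum, because the $\alpha_k$ are distinct terms of a geometric sequence with ratio $1/2$. Since $2^{-k}<2\Delta_i$ on $\mathcal G_k$ and $W\le\Psi(t)$, we obtain $\mathrm{regret}(n)\lesssim\Psi(t)$. Now $t\le n$, and $t\lesssim T$ by Proposition 1 when $\varepsilon>0$. This proves the general bound and the first inequality in (8).

Finally, let $R$ be separating. Then $\varepsilon\le\Delta_2$ and $W\ge1/\Delta_2$, so (2) gives $T/W\lesssim\Delta_2/\varepsilon^2$. Hence $\Delta_iT/W\lesssim(\Delta_i/\varepsilon)^2$, which proves the second inequality in (8). ∎

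#### Lower Bound on the Regret

Let $\mathcal P$ be the set of $K$-armed Bernoulli problems in which exactly one mean exceeds $R$. A policy can be tailored to a single problem. We therefore ask, as in [11, 12], how well it can do on one problem while keeping a guarantee on the others.

**Proposition 3 (Optimality of $\Phi$).** *Let $A\ge1$. Suppose that a policy satisfies $\mathrm{regret}_q(\infty)\le A\,\Phi(q)$ for all $q\in\mathcal P$. Then, for every $p\in\mathcal P$ with all means in $[1/4,3/4]$, its total regret averaged over the $K!$ relabelings of $p$ is*

$$\gtrsim\ \frac{\Phi(p)}{\log(eA)}.$$

Thus, beating $\Phi$ by a large factor on one problem forces an exponentially large loss on another.

We first apply a uniformly random relabeling before running the policy. This preserves the hypothesis and makes the policy symmetric in the labels. Its regret $\rho$ on $p$ is now the average in the statement. Below, quantities without a subscript refer to $p$. All means that occur lie in $[1/4,7/8]$, where $\mathrm{kl}(x,y)\le10(x-y)^2$.

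Let $M=\lfloor\varepsilon^{-2}\rfloor+1$, and let $\sigma$ be the step at which $a_1$ is chosen for the $M$-th time. It is almost surely finite because $\rho<\infty$. Let $h$ be the least integer with $P(\sigma>h)\le0.1$. Then $h\ge M$ and $P(\sigma\ge h)>0.1$. Put

$$\theta=\min(\sigma,h),\qquad\lambda_j=\Delta_j^2\,\mathbb E\,n_j(\theta),\qquad c_0=1/250.$$

**Claim 4.** *For $j\ge2$, we have $P\bigl(n_j(\theta)\ge c_0\Delta_j^{-2}\bigr)\ge0.3$. Consequently, $\lambda_j\ge0.3c_0$ and $\rho\ge\sum_{j\ge2}\lambda_j/\Delta_j\gtrsim W$.*

*Proof.* Let $m=\lfloor c_0\Delta_j^{-2}\rfloor+1\le M$. Let $F$ be the event that $a_j$ is chosen for the $m$-th time before $a_1$ is. Let $p'$ be $p$ with the means of $a_1$ and $a_j$ exchanged. By symmetry and $\sigma<\infty$, we have $P_{p'}(F)=1-P(F)$.

The event $F$ is determined by the first $m-1$ rewards of these two actions, the rewards of the other actions, and the randomness of the policy. The divergence between the laws of these data under $p$ and $p'$ is at most $20(m-1)\Delta_j^2\le0.08$. By Pinsker's inequality, $|P(F)-P_{p'}(F)|\le0.2$, so $P(F)\ge0.4$. The event $F\cap\{\sigma\le h\}$ thus has probability at least $0.3$, and on it $n_j(\theta)\ge m$. ∎

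The next claim is a counterpart of the gap-entropy lower bound for Gaussian best-arm identification, which was conjectured in [13] and proved in [16, 17]. We need a statement about a quantile for a policy that never stops, so we give a direct proof.

**Claim 5.** *$h\gtrsim T$.*

*Proof.* Fix $s\ge1$ such that $J=\{j\ge2:\lambda_j\le s\}$ is nonempty. We show that $J$ meets at most $e^{107s}$ groups.

Let $b\in J$ have the largest gap, and let $p^*$ be $p$ with the mean of $a_b$ raised to $p_1$. For $j\in J$, let $p^{(j)}$ be $p^*$ with coordinates $j$ and $b$ exchanged. No performance guarantee is needed on these auxiliary problems.

The problem $p^{(j)}$ differs from $p$ only in coordinates $j$ and $b$, by at most $\Delta_j$ and $\Delta_b$ respectively. Hence the left side of (5) with $q=p^{(j)}$ is at most $20s$. Let $I_j=[c_0\Delta_j^{-2},\,10s\Delta_j^{-2}]$. Claim 4 and Markov's inequality give $P(n_j(\theta)\in I_j)\ge0.2$. Exchanging the labels $j$ and $b$ does not affect $\theta$. By symmetry and (5),

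$$P_{p^*}\bigl(n_b(\theta)\in I_j\bigr)=P_{p^{(j)}}\bigl(n_j(\theta)\in I_j\bigr)\ge e^{-5(20s+\log2)}\ge e^{-104s}.$$

Take one $j\in J$ from each group that meets $J$. Any number belongs to at most $2+\log_4(2500s)\le8s$ of the corresponding intervals. Summing the probabilities under the single problem $p^*$ shows that there are at most $8se^{104s}\le e^{107s}$ such groups.

Now let $s_k=\max\{1,\min_{j\in\mathcal G_k}\lambda_j\}$. By the preceding count, the $\ell$-th smallest $s_k$ is at least $(\log\ell)/107$. Therefore $\sum_ke^{-214s_k}\le\sum_\ell\ell^{-2}<2$. Jensen's inequality gives

$$\mathrm{Ent}-214\sum_k\frac{H_k}Hs_k=\sum_k\frac{H_k}H\log\frac{e^{-214s_k}}{H_k/H}\le\log2.$$

By Claim 4, $s_k\lesssim\lambda_j$ for every $j\in\mathcal G_k$. It follows that

$$H(1+\mathrm{Ent})\lesssim\sum_kH_ks_k\lesssim\sum_{j\ge2}\mathbb E\,n_j(\theta)\le h.$$

Together with $h\ge M\ge\varepsilon^{-2}$, this proves the claim. ∎

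*Proof of Proposition 3.* Fix $i\ge2$ with $\Delta_i\ge W/T$. Define $q\in\mathcal P$ by $q_1=R$, $q_i=R+\Delta_i/4$, and $q_j=p_j$ otherwise.

The margin and the smallest gap of $q$ both equal $\Delta_i/4$, the gap of $a_1$. Hence (2) gives $T(q)/W(q)\lesssim1/\Delta_i$. For $j\ne1,i$, the gap of $a_j$ in $q$ is $\Delta_i/4+\Delta_j-\varepsilon$. This lies between $\frac14\max(\Delta_i,\Delta_j)$ and $2\max(\Delta_i,\Delta_j)$. Therefore

$$\Phi(q)\lesssim\sum_{j\ge2}\frac{\log(e+\Delta_j/\Delta_i)}{\max(\Delta_i,\Delta_j)}\le\Phi,\tag{10}$$

where the last step uses $1/\Delta_i\le T/W$.

We next show that, for a universal constant $C$,

$$\log\frac{\Delta_iT}{A\Phi}\le C(1+\lambda_i).\tag{11}$$

If $\mathbb E\,n_i(\theta)\ge h/40$, then Claim 5 gives $\lambda_i\gtrsim\Delta_i^2T\ge\Delta_iT/(A\Phi)$, and (11) follows.

Otherwise, the event $F=\{\theta=h,\ n_i(\theta)\le h/2\}$ has $P(F)\ge0.1-0.05=0.05$. Under $q$, this event entails a loss of at least $\Delta_ih/8$. By the hypothesis, (10) and Claim 5,

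$$P_q(F)\le\frac{8A\Phi(q)}{\Delta_ih}\lesssim\frac{A\Phi}{\Delta_iT}.$$

The left side of (5) is at most $10\bigl(M\varepsilon^2+\frac{25}{16}\lambda_i\bigr)\le20+16\lambda_i$. This gives (11) again.

It follows from (11), with a larger universal constant $C'$, that

$$\log(e+\Delta_iT/W)\le C'(1+\lambda_i)+\log A+\log(\Phi/W).$$

This also holds when $\Delta_i<W/T$, because $\Phi\ge W$. Dividing by $\Delta_i$ and summing over $i\ge2$, we get

$$\Phi\le C'(W+\rho)+W\log A+W\log(\Phi/W).$$

The last term is at most $\Phi/2$, and $W\lesssim\rho$ by Claim 4. Hence $\Phi\lesssim\rho\log(eA)$. ∎

#### When the Aspiration Level Is Near or Above the Best Mean

For a small margin, we can also identify the constant. It is the constant of Lai and Robbins [1], with the number of steps replaced by $\varepsilon^{-2}$.

**Proposition 4 (Exact Leading Constant).** *Fix $R$ and the reward distributions of $a_2,\dots,a_K$, with means below $R$. Let $p_1=R+\varepsilon$ with $\varepsilon\downarrow0$, and put $D=\sum_{i\ge2}(R-p_i)/\mathrm{kl}(p_i,R)$.*

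*(a) $RS^*$ satisfies $\mathrm{regret}(\infty)\le(D+o(1))\log\varepsilon^{-2}$.*

*(b) For Bernoulli rewards, every policy whose total regret is finite on each problem in $\mathcal P$ satisfies $\mathrm{regret}(\infty)\ge(D-o(1))\log\varepsilon^{-2}$.*

*Moreover, on any fixed problem with $R\ge p_1$, $RS^*$ satisfies*

$$\limsup_{n\to\infty}\frac{\mathrm{regret}(n)}{\log n}\le\sum_{i\ge2}\frac{\Delta_i}{\mathrm{kl}(p_i,p_1)}.$$

*Proof.* We treat the two upper bounds together. Let $\mu=\min(R,p_1)$, $0<\eta<(\mu-p_2)/2$, and $\kappa_i=\mathrm{kl}(p_i+\eta,\mu-\eta)$.

Fix $i\ge2$. By both parts of Claim 2, the expected number of $\eta$-low steps choosing $a_i$ is $\lesssim K\eta^{-2}$. A satisfied step choosing $a_i$ has $E_i>R>p_i+\eta$, so there are at most $L_i(\eta)$ such steps. There are also at most $1+L_i(\eta)$ search steps choosing $a_i$ with $u_i\le L_i(\eta)$.

At every other step choosing $a_i$, we have $B>\mu-\eta$ and $E_i\le p_i+\eta$. Then (1) gives $f(u_i\kappa_i)\le\tau(n)$. Since $z-(1+\eta)\log f(z)$ is bounded above, Jensen's inequality yields

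$$\mathbb E\,n_i(n)\le\frac{(1+\eta)\log\mathbb E\,\tau(n)}{\kappa_i}+C(K,\eta,\kappa_i).$$

For (a), $\kappa_i$ does not depend on $\varepsilon$, and Proposition 1 gives $\mathbb E\,\tau(n)\lesssim T=\varepsilon^{-2}+O(1)$ for all $n$. For $R\ge p_1$, we use $\tau(n)\le n$. In both cases we take the stated limit and then let $\eta\downarrow0$.

For (b), let $n=\lfloor\varepsilon^{-2}\rfloor$. It suffices to consider those $\varepsilon$ for which $\mathrm{regret}_p(\infty)\le\sqrt n$. Along these values, the event $F=\{n_1(n)\ge n/2\}$ has $P_p(F)\to1$ by Markov's inequality.

Fix $i\ge2$ and $x\in(R,1)$. Define $q$ by $q_1=R$, $q_i=x$, and $q_j=p_j$ otherwise. This problem lies in $\mathcal P$ and does not depend on $\varepsilon$. Its regret is finite, so $P_q(F)=O(1/n)$. Since $n\,\mathrm{kl}(R+\varepsilon,R)\le1/(R(1-R))$, inequality (5) gives

$$\mathbb E_p[n_i(n)]\,\mathrm{kl}(p_i,x)\ge(1-o(1))\log n.$$

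Multiply by $\Delta_i/\mathrm{kl}(p_i,x)$, sum over $i$, and let $x\downarrow R$. ∎

### Comparison with Other Algorithms

#### Existing Satisficing Models

We compare the guarantees for a separating level.

The bound of Tamatsukuri and Takahashi [4] takes $\varepsilon=\Delta_2/2$. For Bernoulli means bounded away from $0$ and $1$, its order is $\sum_i\Delta_i/\Delta_2^2$. Already the weaker bound in (8) replaces the factor $(\Delta_i/\Delta_2)^2$ multiplying $1/\Delta_i$ by a logarithm.

Michel, Hajiabolhassan and Ortner [7] and Feng, Ma and Zhu [8] bound the satisficing regret $\sum_{i\ge2}\delta_i\,\mathbb E\,n_i$, where $\delta_i=R-p_i$. This quantity is at most the regret. Their bounds have order $\sum_{i:\delta_i>0}(1/\delta_i+\delta_i/\varepsilon^2)$ and, up to logarithms, $K/\varepsilon$. Each term on the right of (8) is at most $1/\varepsilon$. Hence, for $p_2<R<p_1$, $\Phi$ is at most a constant times either bound.

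Bubeck and Liu [6], improving on [5], proved the bound $\sum_{i\ge2}\bigl(\Delta_i+(80+\log(\Delta_i/\varepsilon))/\Delta_i\bigr)$. Their agent knows both $p_1$ and a number $\varepsilon\le\Delta_2$. Proposition 2 attains this order from a single separating number, and $\Phi$ can be smaller by an unbounded factor.

The closest recent study is [9], on small margins. As we recall its announced results, the upper bound has order $\sum_i\Delta_i^{-1}\log(K/\varepsilon)$, while the lower bound has $K-1$ in the denominator inside the logarithm. We have not checked its full statements, and no proof here uses them. For a separating level, Propositions 2 and 3 determine the dependence on $K$ and on the individual gaps, and Proposition 4 adds the leading constant.

#### Performance Comparison

Let $K$ be large, $R=1/2$, and $\varepsilon=K^{-1/2}$. Take Bernoulli means $p_1=1/2+\varepsilon$, $p_2=1/2-\varepsilon$, and $p_i=1/4$ for $i\ge3$. Then $W\asymp H\asymp T\asymp K$, and the guarantees are as follows.

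| Guarantee | Order |
|---|---|
| $RS$ [4], and [7] | $K^2$ |
| [8] | $K^{3/2}$, up to logarithms |
| [6] (with $p_1$ known), and [9] | $K\log K$ |
| $RS^*$, Proposition 2 | $K$ |

A better analysis of $RS$ itself could not give order $K$. In this example, $RS_1$ is a random walk with steps $\pm1/2$. For $m=\lceil1/\varepsilon\rceil$, the walk reaches $-m/2$ with probability $\bigl((1-2\varepsilon)/(1+2\varepsilon)\bigr)^m\gtrsim1$. On this event there are two possibilities. If $a_1$ is chosen only finitely often, the loss is infinite. Otherwise, $a_1$ is chosen at some step when $RS_1=-m/2$. Every other action then has value at most $-m/2$, and so has been chosen at least $m$ times. The regret of $RS$ is therefore $\gtrsim Km\asymp K^{3/2}$.

The entropy term in $T$ is also necessary. For large $\ell$, take $p_1=3/4$ and $\varepsilon=2^{-\ell}$. Let $\ell4^\ell$ actions have gap $1/2$, and let $4^{\ell-k}$ actions have gap $2^{-k}$ for each $k=2,\dots,\ell$. Then $W\asymp H\asymp K$ and $\mathrm{Ent}\asymp\log\ell$. Hence $\Phi\asymp K\log\log\log K$, whereas omitting the entropy would give order $K$. Proposition 3 rules out the smaller formula.

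## Discussion

In this paper, we determined the order of the finite regret that a separating aspiration level makes possible. The level acts as a horizon. The regret bound of $RS^*$ grows logarithmically until about $T=\varepsilon^{-2}+H(1+\mathrm{Ent})$ steps, and then stops growing. The term $\varepsilon^{-2}$ is the time needed to confirm that the best action is satisfactory, and the other term is the time needed to find it. If the level turns out to be unattainable, the same policy retains the optimal logarithmic regret for Bernoulli rewards.

The lower bounds concern policies that must work for every separating level, including $R=p_2$. They do not apply to an agent with more information, such as the value of $p_1$ or the fact that $R$ is exactly the midpoint. The universal constants were not optimized, and we make no claim about empirical performance. Two questions remain: a version of $\Phi$ that adapts to small reward variances, and matching bounds when several actions exceed the aspiration level.
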